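# How Much Noise Does Adam Need? A Sharp Threshold for Nonsmooth Nonconvex Optimization Without Random Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for Adam on general Lipschitz objectives multiply every step by a random number. We determine when gradient noise can replace this device. We study Adam with bias correction, no clipping and a constant learning rate, under gradient noise with an isotropic Gaussian component. If the signal-to-noise ratio is below $(1-\beta_1)^{4/13}$, up to factors polynomial in the dimension and in $\log T$, Adam reaches a $(\lambda,O(\epsilon))$-stationary point in $O(\Delta\lambda^{1/2}\sigma^2\epsilon^{-7/2})$ steps after a lower-order burn-in. This is the rate of the best randomized methods. The exponent $4/13$ is sharp. Above the threshold, a three-dimensional objective converts resonance with Adam's step length into uphill motion, and the guarantee fails for a stretched-exponential number of steps. The proofs replace regret analysis with an entropy bound on Adam's position and momentum.

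## 1 Introduction

Online-to-nonconvex conversion (Cutkosky et al., 2023) is the main tool for analyzing Adam (Kingma & Ba, 2015) without smoothness. Successive analyses have restored bias correction and removed clipping. They retain one modification: each step is multiplied by an independent exponential random variable. Liu (2026) identifies a finite-time guarantee under a nonrandom learning rate as an open problem.

Our starting point is *The Role of Stochastic Environments in Enabling Adam* (Anonymous, n.d.), which proposes that a sufficiently noisy environment can take the place of changes to the algorithm. Its optimal rate requires a normalized signal-to-noise ratio (NSNR) of order $1-\beta_1$ and gradients that are constant on time segments. Its algorithm still uses random scaling. Moreover, under its tuning $1-\beta_1=\epsilon^2/(G+\sigma)^2$, the NSNR condition already forces the true gradients to have norm $O(\epsilon)$.

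We show that the proposal is correct in a much stronger form, and we locate its limit.

- *Convergence of unmodified Adam.* A signal-to-noise ratio below $(1-\beta_1)^{4/13}$ suffices, with no assumption on how the gradients vary along the trajectory (Theorem 6.1 and Corollary 6.2). Gradients may exceed $\epsilon$ by a factor of about $(\sigma/\epsilon)^{9/13}$.
- *A matching obstruction.* The same guarantee is false above this threshold (Theorem 6.3).
- *A substitute for random scaling.* We bound the accumulated error made by sampling an arbitrary Lipschitz function's gradient only at the iterates (Theorem 5.1).

### 1.1 Related work

Zhang & Cutkosky (2024) introduced random scaling and established the optimal order $\Delta\lambda^{1/2}\sigma^2\epsilon^{-7/2}$ for finite-variance oracles. Ahn & Cutkosky (2024) attained this order with clipped Adam, and Xie et al. (2026) treated clipped and damped variants. Liu (2026) proved the rate $T^{-2/13}$ for bias-corrected Adam with a randomly scaled learning rate.

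Known results without random scaling restrict the objective. Examples are the weakly convex setting of Ji & Yuan (2026) and the asymptotic theory of Xiao et al. (2024) for path-differentiable functions. Some randomness is necessary in general, since deterministic methods that use only exact gradients have no finite-time guarantee (Jordan et al., 2023). To our knowledge, ours is the first finite-time guarantee for Adam with a deterministic learning rate on general Lipschitz objectives.

The proofs borrow ideas from kinetic theory. These are the commutator of transport with velocity derivatives (Hörmander, 1967), velocity averaging (Golse et al., 1988), and entropy dissipation under velocity noise (see Camrud et al., 2023, for a discrete scheme). Hao et al. (2026) estimate quadrature errors for kinetic equations with rough drift in the small-step limit. Our counterexample combines accelerator modes (Chirikov, 1979), transport by trapped particles (Hinton & Hazeltine, 1976), and a ratchet (Reimann, 2002).

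## 2 Preliminaries

**Assumption 2.1.** The function $F:\mathbb R^d\to\mathbb R$ is differentiable, $G$-Lipschitz and bounded below. The stochastic gradient is
$$g_t=h(x_t,r_t)+s\xi_t,\qquad \mathbb E_r h(x,r)=\nabla F(x),\qquad |h|\le\Gamma,\qquad G\le\Gamma\le s/2.$$
The seeds $r_t$ are i.i.d., and the $\xi_t$ are independent standard Gaussian vectors, independent of the seeds.

The law of $h$ may depend arbitrarily on $x$. For example, $h$ may be a minibatch gradient to which noise is added, as in Neelakantan et al. (2015). Put $\sigma^2=ds^2$, so that the variance of $g_t$ is at most $2\sigma^2$. The **signal-to-noise ratio** is
$$\rho=G\Gamma/s^2 .$$
When $\Gamma=G$, this is $G^2/s^2$, and the NSNR is at most $\rho/d$.

**Definition 2.2** (Zhang & Cutkosky, 2024). A point $x$ is $(\lambda,\epsilon)$-stationary if
$$\|\nabla F(x)\|^{[\lambda]}:=\inf_{\mathbb Ey=x}\big\{|\mathbb E\nabla F(y)|+\lambda\mathbb E|y-x|^2\big\}\le\epsilon .$$

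**Notation.** For a horizon $T$, write
$$\beta=\beta_1,\qquad a=1-\beta,\qquad n=1/a,\qquad t_0=\lceil n^{1.7}\rceil,\qquad \Lambda=20d\log T .$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. The symbol $\lessapprox$ hides a factor $\Lambda^{O(1)}$.

## 3 Background

### 3.1 The algorithm

Starting from $m_0=v_0=0$, Adam performs the coordinatewise updates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},$$
$$x_{t+1}=x_t-\eta_tD_tm_t,\qquad D_t=\operatorname{diag}\frac1{(1-\beta_1^t)(\sqrt{\hat v_t}+\nu)} .$$
All proofs also apply to the vector form, in which each $g_{t,i}^2$ is replaced by $|g_t|^2/d$.

Throughout, we assume
$$\tfrac12\le\beta_1<1,\qquad 0<1-\beta_2\le(1-\beta_1)^2,\qquad 0\le\nu\le s,\qquad T\ge4t_0 .$$
The default pair $(0.9,0.999)$ satisfies the conditions on $\beta_1,\beta_2$. The learning rate is $\eta_t=\eta$ for $t>t_0$. Earlier rates are arbitrary deterministic numbers in $[0,\eta]$, so both a constant rate and a warm-up are covered.

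Let $\Delta\ge\mathbb EF(x_{t_0+1})-\inf F$. For a bounded objective, its range is a valid choice. If the learning rate is zero during burn-in, the initial gap is a valid choice.

The output is $\bar x_\tau$, where $\tau$ is uniform on the integers in $(T/2,T]$. Here $\bar x_t$ averages $x_{t_0+1},\dots,x_t$, giving $x_j$ weight proportional to $\beta^{t-j}$.

### 3.2 What random scaling provides

If $\vartheta\sim\operatorname{Exp}(1)$, then
$$\mathbb E[F(x+\vartheta\delta)-F(x)]=\mathbb E[\nabla F(x+\vartheta\delta)\cdot\delta].$$
Without $\vartheta$, the two sides need not even have the same sign. A ripple whose period equals the step length presents the same slope at every iterate, although it contributes no net change to $F$. We call this *resonance*. Noise must disrupt resonance even though the objective itself steers the iterates.

### 3.3 Paper organization

Section 4 develops the entropy bound, and Section 5 uses it to control resonance. Section 6 gives the convergence theorem and the matching lower bound. Proofs are in Appendix A.

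## 4 Adam as a Noisy Mechanical System

In Sections 4 and 5, assume $a\le\Lambda^{-C_0}$ for a sufficiently large absolute constant $C_0$, and $k:=\Gamma/s\ge a^{1/6}$. The proof of Theorem 6.1 reduces to this case.

**Definition 4.1.** A *kinetic chain* is a process $z_t=(X_t,q_t)$, $0\le t\le N\le n$, with deterministic initial state and
$$X_t=X_{t-1}+q_{t-1},\qquad q_t=\beta q_{t-1}+f(X_t,r_t)+\xi_t+e_t(\xi_t).$$
Here $f$ is measurable and $|f|\le k$. The $C^2$ map $e_t$ is determined by the past and $r_t$. It and its first two derivatives are bounded by $a^{2/3}$.

Let $\mathcal G_t$ be the event that $|\xi_j|\le\Lambda$ for all $j\le t$, and that $s/4\le\sqrt{\hat v_{j,i}}\le2s$ for all $i$ and $t_0\le j\le t$. Continue Adam to time $2T$ and put $\mathcal G=\mathcal G_{2T}$.

**Lemma 4.2.**

(a) Always $|D_tm_t|\le\sqrt{dt}$, and $\mathbb P(\mathcal G)\ge1-T^{-50}$. On $\mathcal G$, for $t_0\le t<2T$, the diagonal entries of $sD_t$ are $\asymp1$ and
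$$|m_t|\lessapprox s,\qquad \|D_t^{-1}D_{t+1}-I\|\lessapprox a^{1.7},\qquad |D_{t+1}m_{t+1}-D_tm_t|\lessapprox a .$$

(b) Condition on a history in $\mathcal G_{t_1}$, where $t_1\in(t_0,T]$ is a stopping time. Let $D$ be a fixed diagonal matrix with $\|D^{-1}D_{t_1}-I\|\lessapprox a^{0.7}$, and put
$$X_t=(\eta asD)^{-1}x_t,\qquad q_t=X_{t+1}-X_t .$$
For the next $\lfloor n\rfloor$ steps, $(X_t,q_t)$ coincides with a kinetic chain with probability at least $1-T^{-50}$.

For a function $\Psi$ of the state, define
$$\langle\Psi\rangle=\sum_{t=3}^N\mathbb E\Psi(z_t),\qquad \|\Psi\|=\langle|\Psi|^2\rangle^{1/2},\qquad Q\Psi(X,q)=\mathbb E\Psi(X+q,\beta q+\xi).$$
Thus $Q$ performs one step without the force.

**Lemma 4.3 (Entropy budget).** For every kinetic chain, every bounded vector field $W$ that is Lipschitz in $q$, and every bounded $\Psi$,
$$|\langle\operatorname{div}_qW\rangle|\lessapprox\|W\|, \tag{1}$$
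$$|\langle Q\Psi-\Psi\rangle|\lessapprox k\|\Psi\|+\|\Psi\|_\infty . \tag{2}$$

The reason is that a gradient update shears phase space and preserves volume, however rough the gradient is. Only friction can remove the entropy that the noise creates.

## 5 The Resonance Error

For a differentiable $1$-Lipschitz function $U$, define the midpoint error
$$\phi(X,q)=U(X+q/2)-U(X-q/2)-q\cdot\nabla U(X).$$

**Theorem 5.1.** Let $P\ge\sqrt n$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in $|q|\le2P$, with $\|\nabla^j\chi\|\lesssim P^{-j}$ for $j=1,2$. If a kinetic chain spends expected time $M$ with $q_t\in\operatorname{supp}\chi$, then
$$\Big|\mathbb E\sum_{t=0}^N\chi(q_t)\phi(z_t)\Big|\lessapprox P\big((kP)^{3/4}M^{1/4}+kP\big).$$

The trivial bound is $O(PM)$. The theorem replaces linear growth in $M$ by a fourth root.

## 6 Optimization Guarantees

### 6.1 Convergence below the threshold

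**Theorem 6.1.** There is an absolute constant $C$ such that, under Assumption 2.1,
$$\mathbb E\|\nabla F(\bar x_\tau)\|^{[\lambda]}\lesssim\mathcal E+\lambda\Big(\frac{\eta\mathcal E}{as}\Big)^2,\qquad \mathcal E=\sqrt{\frac{s\Delta}{\eta T}}+\sigma\sqrt a+\Lambda^CG\rho^{9/8}.$$

Substituting parameters gives the following rate.

**Corollary 6.2.** For $\epsilon\le\sigma/2$, choose
$$1-\beta_1=\frac{\epsilon^2}{\sigma^2},\qquad \eta=\frac{(1-\beta_1)s}{\sqrt{\lambda\epsilon}},\qquad T\ge\max\{\Delta\lambda^{1/2}\sigma^2\epsilon^{-7/2},\,4t_0\}.$$
If $\Lambda^CG\rho^{9/8}\le\epsilon$, then $\mathbb E\|\nabla F(\bar x_\tau)\|^{[\lambda]}=O(\epsilon)$. When $\Gamma=G$, it suffices that
$$\rho\le\Lambda^{-C}(1-\beta_1)^{4/13}.$$

Here $t_0=O((\sigma/\epsilon)^{3.4})$, which is of lower order in $\epsilon$.

### 6.2 Failure above the threshold

**Theorem 6.3.** There are absolute constants $c,C>0$ with the following property. Let $d=3$, $\Gamma=G\le s/2$, and $(\log T)^C\le K\le a^{-c}$. Suppose that
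$$\rho\ge K^6(1-\beta_1)^{4/13},\qquad \eta\le\Delta a^{0.71}/s .$$
Then some instance of Assumption 2.1 has $\mathbb EF(x_{t_0+1})-\inf F\le\Delta$ and, with probability at least $1-1/T$,
$$\|\nabla F(x)\|^{[\lambda]}\ge c\min\Big\{\sqrt K\,\sigma\sqrt{1-\beta_1},\ \frac{\lambda\Delta^2}{G^2}\Big\}\quad\text{for all }x\in\operatorname{conv}\{x_1,\dots,x_T\}.$$

### 6.3 Interpretation

Fix $\Delta,\lambda,s$ and let $\epsilon\to0$. The learning rate of Corollary 6.2 has order $a^{3/4}$, so Theorem 6.3 applies to it. If $\rho=a^p$ with $p>4/13$, Adam attains accuracy $O(\epsilon)$ on every instance. If $p<4/13$, then on some instance every average of its iterates misses that accuracy by a power of $1/\epsilon$, for $\exp(\epsilon^{-\Omega(1)})$ steps. This is a worst-case form of the suggestion in Anonymous (n.d.) that reducing noise can harm Adam.

The exponent comes from an energy balance. Put $\kappa=\sqrt\rho$ and use the units of Section 4. An excursion to speed $P$ takes at least about $P/\kappa$ steps. In that time, Theorem 5.1 allows resonance to supply energy $\kappa^{3/2}P^2$, while friction removes $aP^3/\kappa$. The largest net gain is of order $\kappa^{13/2}/a^2$. It equals the energy $1/a$ supplied by the noise when $\rho=a^{4/13}$.

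## 7 Discussion

Gradient noise can replace random scaling, and $4/13$ is the exact exponent at which it stops doing so. Several questions remain.

- **Noise and dimension.** We require an isotropic Gaussian component and have not optimized the power of $d$ in the threshold. Corollary 6.2 matches the minimax rate for general finite-variance oracles. We do not prove a minimax lower bound for our narrower class.
- **Other tunings.** Theorem 6.3 concerns the accuracy $\sigma\sqrt{1-\beta_1}$ provided by randomized conversion. It does not exclude slower convergence under other tunings. The case $\beta_1=\beta_2$ is also open.
- **Burn-in.** For unbounded $F$ and a constant learning rate, Lemma 4.2 bounds the increase during burn-in by $G\eta\sqrt d\,t_0^{3/2}$. This gives polynomial complexity in terms of the initial gap, with a worse exponent.

## References

- K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. arXiv:2405.18199, 2024.
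- Anonymous. The role of stochastic environments in enabling Adam. Manuscript under review, n.d.
- E. Camrud, A. Durmus, P. Monmarché and G. Stoltz. Second order quantitative bounds for unadjusted generalized Hamiltonian Monte Carlo. arXiv:2306.09513, 2023.
- B. Chirikov. A universal instability of many-dimensional oscillator systems. *Physics Reports* 52, 1979.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- F. Golse, P.-L. Lions, B. Perthame and R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* 76, 1988.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
- Z. Hao, K. Lê and C. Ling. Weak approximation of kinetic SDEs: closing the criticality gap. arXiv:2602.18411, 2026.
- F. Hinton and R. Hazeltine. Theory of plasma transport in toroidal confinement systems. *Rev. Mod. Phys.* 48, 1976.
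- L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.
- F. Ji and X.-T. Yuan. Derandomized online-to-non-convex conversion for stochastic weakly convex optimization. 2026.
- M. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
- A. Neelakantan et al. Adding gradient noise improves learning for very deep networks. arXiv:1511.06807, 2015.
- P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports* 361, 2002.
- N. Xiao, X. Hu, X. Liu and K.-C. Toh. Adam-family methods for nonsmooth optimization with convergence guarantees. *JMLR*, 2024.
- Y.-F. Xie, Y.-J. Zhang, P. Zhao and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.
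- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.

## A Appendix

In normalized units, the quantities below have moments bounded by small powers of $T$. Exceptional events of probability $O(T^{-50})$ therefore contribute negligibly to their expectations, and we omit these contributions.

### A.1 Proofs for Section 4

**Proof of Lemma 4.2.** The weight of $g_j^2$ in $\hat v_t$ lies between $\beta_2^{t-j}/t$ and $1-\beta_2+1/t$. The weights in $m_t/(1-\beta^t)$ sum to one and are at most $\beta_2^{t-j}$. Jensen's inequality gives $|D_tm_t|\le\sqrt{dt}$.

For $t\ge t_0$, all weights in $\hat v_t$ are at most $2a^{1.7}$. By Bernstein's inequality, the weighted root mean square of each coordinate of $\xi$ lies in $[0.9,1.1]$, except with probability $2\exp(-\Omega(n^{1.7}))$. The triangle inequality and $\Gamma\le s/2$ give the bounds on $\hat v_t$. A Gaussian tail bound and a union bound then give the probability of $\mathcal G$. The rest of (a) follows from the recursions, since $|g_t|\lessapprox s$ and $\beta^t\le\exp(-n^{0.7})$.

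For (b), put $R_t=D^{-1}D_t$. Then $q_t=-R_tm_t/(as)$, so
$$q_t=\beta q_{t-1}-g_t/s+e_t,\qquad e_t=\beta(R_tR_{t-1}^{-1}-I)q_{t-1}-(R_t-I)g_t/s .$$
Suppose that the earlier Gaussian vectors have norm at most $\Lambda$. As functions of $\xi_t$ on $|\xi_t|\le2\Lambda$, the matrices $R_tR_{t-1}^{-1}-I$ and $R_t-I$ have $C^2$ norms $\lessapprox a^{1.7}$ and $\lessapprox a^{0.7}$, respectively. Since $|q_{t-1}|\lessapprox n$, the map $e_t$ has $C^2$ norm $\lessapprox a^{0.7}$.

Cut $e_t$ off smoothly between radii $\Lambda$ and $2\Lambda$, and set it to zero after any Gaussian vector exceeds $\Lambda$. As $a\le\Lambda^{-C_0}$, its $C^2$ norm is at most $a^{2/3}$. Changing the sign of $\xi_t$ gives the required chain. ∎

**Proof of Lemma 4.3.** Put $\tilde\xi_t=\xi_t+e_t(\xi_t)$, and let $p_t$ be its density given the past and $r_t$. If $\mathcal N$ is the standard Gaussian density, then
$$p_t(\xi+e_t(\xi))=\mathcal N(\xi)/\det(I+\nabla e_t(\xi)).$$
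Differentiation and the Gaussian log-Sobolev inequality (Gross, 1975) give
$$2\operatorname{KL}(p_t\|\mathcal N)\le\int|\nabla\log p_t(\xi)+\xi|^2p_t(\xi)\,d\xi\lessapprox a^{4/3}. \tag{3}$$

Write $\operatorname{Ent}$ for differential entropy. Given the history up to $t-2$ and the next two seeds, $z_t$ is a volume-preserving image of $(\tilde\xi_{t-1},\tilde\xi_t)$. Hence, for $t\ge2$, it has a density, and $\operatorname{Ent}(z_t)\ge0$ by (3). Its covariance is bounded by a polynomial in $n,d$, so $\operatorname{Ent}(z_t)\lessapprox1$.

Given $r_t$, the bijection $(z_{t-1},\tilde\xi_t)\mapsto(z_t,\tilde\xi_t)$ multiplies volume by $\beta^d$. This holds for measurable $f$ by Fubini's theorem. The entropy chain rule gives, for $t\ge3$,
$$\operatorname{Ent}(z_{t-1})+\operatorname{Ent}(\tilde\xi_t\mid z_{t-1},r_t)+d\log\beta\le\operatorname{Ent}(z_t)+\operatorname{Ent}(\tilde\xi_t\mid z_t,r_t).$$
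Express both conditional entropies as $-\mathbb E\log\mathcal N(\tilde\xi_t)$ minus a relative entropy. Summing, and using (3) and convexity, yields
$$\sum_{t=3}^N\mathbb E\operatorname{KL}\big(\operatorname{Law}(\tilde\xi_t\mid z_t,r_t)\,\|\,\mathcal N\big)\lessapprox1 .$$
The squared norm of the mean of a law is at most twice its relative entropy from $\mathcal N$. Together with (3), this shows that
$$\mathsf s_t=\mathbb E[\nabla\log p_t(\tilde\xi_t)\mid z_t,r_t]\quad\text{satisfies}\quad\sum_{t=3}^N\mathbb E|\mathsf s_t|^2\lessapprox1 .$$
Integration by parts in $\tilde\xi_t$ identifies $\mathsf s_t$ as the $q$-gradient of the log-density of $z_t$ given $r_t$. In particular, $\mathbb E\operatorname{div}_qW(z_t)=-\mathbb E[W(z_t)\cdot\mathsf s_t]$. Cauchy–Schwarz proves (1).

Let $\pi_t$ be the density of $z_t$, and $\pi_t^\circ$ that of $(X_t,\beta q_{t-1}+\xi_t)$. Given $r_t$, subtracting $f(X_t,r_t)$ from $q_t$ changes the square root of the density by at most $\frac k2\mathbb E[|\mathsf s_t|^2\mid r_t]^{1/2}$ in $L^2$. Replacing $\tilde\xi_t$ by $\xi_t$ costs $\lessapprox a^{4/3}$ in squared Hellinger distance, by (3). Convexity gives
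$$\sum_{t=3}^N\big\|\sqrt{\pi_t}-\sqrt{\pi_t^\circ}\big\|_2^2\lessapprox k^2+a^{1/3}\lesssim k^2 .$$
With $\delta=|\sqrt{\pi_t}-\sqrt{\pi_t^\circ}|$, we have $|\pi_t-\pi_t^\circ|\le2\delta\sqrt{\pi_t}+\delta^2$. Therefore
$$\Big|\sum_t\int\Psi(\pi_t^\circ-\pi_t)\Big|\lessapprox k\|\Psi\|+k^2\|\Psi\|_\infty .$$
Finally, $\int\Psi\pi_t^\circ=\mathbb EQ\Psi(z_{t-1})$. Shifting the time index costs at most $2\|\Psi\|_\infty$, which proves (2). ∎

### A.2 Proof of Theorem 5.1

If $kP\ge n$, the claim follows from $|\phi|\le2|q|$. Otherwise put $L=\lceil\sqrt{P/k}\rceil$. Since $P\ge\sqrt n\ge k^{-3}$,
$$L\le2kP\le2n,\qquad kL^2\asymp P,\qquad L^{3/2}\lesssim P,\qquad M\lesssim P\sqrt M. \tag{4}$$

Call $\Psi$ *tame* if it vanishes for $q\notin\operatorname{supp}\chi$, satisfies $|\Psi|\lessapprox1$, and is Lipschitz in $q$ with constant $\lessapprox1/P$. Call it *oscillating* if, in addition, $\Psi=P\operatorname{div}_XW$ almost everywhere for a Lipschitz vector field $W$ with tame components.

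After $j$ steps of $Q$, the state is $(X+c_jq,\beta^jq)$ plus state-independent noise, where $c_j=(1-\beta^j)/a\asymp j$ for $j\le L$. The chain rule therefore gives
$$c_jQ^j\Psi=P\operatorname{div}_qQ^jW-\beta^jQ^j(P\operatorname{div}_qW). \tag{5}$$

**Step 1: sums of oscillating functions.** Write $S_j[\Psi]=\sum_{i=0}^{j-1}Q^i\Psi$. We claim that every oscillating $\Psi$ satisfies
$$\max_{j\le L}\|S_j[\Psi]\|\lessapprox\mathcal S:=\sqrt{LP}\,M^{1/4}+P. \tag{6}$$
Multiply (5) by $\Psi$ and apply (1) to $\Psi Q^jW$. All terms vanish off $\operatorname{supp}\chi$, so for $1\le j\le L$,
$$|\langle\Psi Q^j\Psi\rangle|\lessapprox(P\sqrt M+M)/j\lesssim P\sqrt M/j .$$
Since $S_{j+1}=\Psi+QS_j$, Jensen's inequality gives
$$S_{j+1}^2\le\Psi^2+2\Psi QS_j+Q(S_j^2).$$
Apply (2) to $S_j^2$, using $|S_j|\lessapprox L$. This gives
$$\|S_{j+1}\|^2-\|S_j\|^2\lessapprox P\sqrt M+kL\|S_j\|+L^2 .$$
Thus $S=\max_{j\le L}\|S_j\|$ satisfies $S^2\lessapprox LP\sqrt M+kL^2S+L^3$. Now (4) gives (6).

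**Step 2: the midpoint error oscillates.** For a signed measure $\mathfrak m$ on $[-\frac12,\frac12]$ with mass zero and total variation $O(1)$, put
$$U_{\mathfrak m}(X,q)=\int U(X+\theta q)\,\mathfrak m(d\theta).$$
This function is $O(1)$-Lipschitz and is $O(|q|)$. If $\mathfrak m$ is symmetric, then $\mathfrak m'(d\theta)=-\mathfrak m([-\frac12,\theta])\,d\theta$ also has mass zero, and integration by parts gives $U_{\mathfrak m}=q\cdot\nabla_XU_{\mathfrak m'}$. Consequently, $\alpha(q)U_{\mathfrak m}/P$ is oscillating for every tame $\alpha(q)$.

Take the symmetric measures
$$\mathfrak m_1=\operatorname{Leb}-\delta_0,\qquad \mathfrak m_2=\tfrac12(\delta_{-1/2}+\delta_{1/2})-\operatorname{Leb}.$$
Direct differentiation shows that $q\cdot\nabla_XU_{\mathfrak m_1}=\phi$ and $q\cdot\nabla_qU_{\mathfrak m_1}=U_{\mathfrak m_2}$. Set
$$\Psi=\chi\phi/P,\qquad W=\chi qU_{\mathfrak m_1}/P^2,\qquad Z=P\operatorname{div}_qW=\frac{(d\chi+q\cdot\nabla\chi)U_{\mathfrak m_1}+\chi U_{\mathfrak m_2}}P .$$
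As $|\nabla_q\phi|\le2$, the function $\Psi=P\operatorname{div}_XW$ is oscillating. So are $Z$ and the components of $W$. Hence (6) applies to all of them.

**Step 3: averaging.** Applying (2) to $S_j[\Psi]$ gives
$$|\langle\Psi\rangle-\langle Q^j\Psi\rangle|\lessapprox k\mathcal S+L\qquad(j\le L).$$
On the other hand, (5) gives
$$\sum_{j<L}c_j\langle Q^j\Psi\rangle=P\langle\operatorname{div}_qS_L[W]\rangle-\Big\langle\sum_{j<L}\beta^jQ^jZ\Big\rangle .$$
The first term is $\lessapprox P\mathcal S$ in absolute value, by (1). The sum in the second term is a convex combination of the $S_j[Z]$. By Cauchy–Schwarz, that term is $\lessapprox\sqrt n\,\mathcal S\le P\mathcal S$.

Divide by $\sum_{j<L}c_j\asymp P/k$ to obtain
$$|\langle\Psi\rangle|\lessapprox k\mathcal S+L\lesssim(kP)^{3/4}M^{1/4}+kP .$$
The times $t=0,1,2$ add $O(1)$ to the left side. Multiplication by $P$ proves the theorem. ∎

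### A.3 Proof of Theorem 6.1

Put $\kappa=G/s$, so that $\rho=\kappa k$. The stationarity measure never exceeds $G$. We may therefore assume $\sigma\sqrt a\le G$ and $\Lambda^C\rho^{9/8}\le1$. Then $a\le\kappa^2\le\rho$, and choosing $C$ large makes $\rho$ smaller than any required fixed negative power of $\Lambda$.

If $k<a^{1/6}$, increase $\Gamma$ to $sa^{1/6}$. The new $\rho$ is at most $a^{1/3}$, and the new $G\rho^{9/8}$ is at most $sa^{13/24}$. This is absorbed by $\sigma\sqrt a$ even after multiplication by a fixed power of $\Lambda$. Thus the assumptions of Section 4 hold.

**Step 1: energy balance.** Unless indicated otherwise, sums run over $t_0<t\le T$. Put $\delta_t=x_{t+1}-x_t$ and
$$\mathcal R_t=F(x_t+\delta_t/2)-F(x_t-\delta_t/2)-\nabla F(x_t)\cdot\delta_t .$$
On $\mathcal G$, we have $|\delta_t|\lessapprox\eta$ and $|\delta_{t+1}-\delta_t|\lessapprox\eta a$. The function differences therefore sum to $F(x_{T+1})-F(x_{t_0+1})$, with error $\lessapprox G\eta aT$. Replacing $\delta_t$ by $-\eta D_{t-1}m_{t-1}$ in the inner products costs the same amount. These errors are at most $\eta saT$, because $\kappa$ is small. Unbiasedness gives
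$$\eta\sum_t\mathbb E[g_t\cdot D_{t-1}m_{t-1}]\le\Delta+\sum_t\mathbb E\mathcal R_t+O(\eta saT).$$

With $|m|_D^2=m\cdot Dm$ and $D=D_{t-1}$,
$$2a\beta\,g_t\cdot Dm_{t-1}=|m_t|_D^2-\beta^2|m_{t-1}|_D^2-a^2|g_t|_D^2 .$$
On $\mathcal G$, $D_{t-1}\succeq(1-a/2)D_t$. Also $1-a/2-\beta^2\ge a$, and $\mathbb E|m_t|^2\lesssim G^2+a\sigma^2$ for every $t$. Summation yields
$$\sum_t\mathbb E|m_t|^2\lesssim\frac s\eta\Big(\Delta+\Big|\sum_t\mathbb E\mathcal R_t\Big|\Big)+\sigma^2aT+nG^2. \tag{7}$$

**Step 2: friction absorbs resonance.** Divide $(t_0,T]$ into $O(aT)$ blocks of at most $n$ steps. In each block, normalize by its initial matrix $D$, as in Lemma 4.2(b). Then $\mathcal R_t=C_1\eta as\,\kappa\,\phi(X_t,q_t)$ for an absolute constant $C_1$ and a $1$-Lipschitz function $U$.

Use a smooth dyadic partition $\sum_P\chi_P=1$ on $|q|\le n^2/2$, which contains all velocities on $\mathcal G$. Here $P=2^i\sqrt n\le n^2$. The first cutoff is supported in $|q|\le2\sqrt n$, and each other cutoff in $P/2\le|q|\le2P$.

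Let $M_P$ be the expected time the block spends in $\operatorname{supp}\chi_P$, and $p_P$ the probability of visiting that set. Put
$$\omega=aP/\kappa,\qquad \mathcal D=n+\frac1{as^2}\sum\mathbb E|m_t|^2,$$
where this sum covers the block and the following $n$ steps. We claim that
$$aP^2M_P\lesssim\mathcal D,\qquad p_Pn^2\kappa^2\omega^2\min(\omega,1)\lesssim\mathcal D. \tag{8}$$
For $P=\sqrt n$, both follow from $\mathcal D\ge n$. For larger $P$, a visit at time $t$ implies $|m_t|\gtrsim asP$, which proves the first inequality. The conditional mean of $m_{t+j}$ has norm at least $\beta^j|m_t|-ajG$. This remains $\gtrsim asP$ for $\gtrsim\min(P/\kappa,n)$ steps. Jensen's inequality proves the second.

Apply Theorem 5.1 conditionally on the first visit. For any fixed $c_0>0$, Young's inequality gives
$$\kappa\Big|\mathbb E\sum_{\rm block}\chi_P\phi\Big|\le\frac{c_0}\Lambda aP^2M_P+\Lambda^{O(1)}p_Pn^2\kappa^2\rho\,(\omega^{5/3}+\omega^2).$$
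Fix a sufficiently large constant $C_2$. If $\omega\le\Lambda^{C_2}\rho^{3/4}$, the last term is $\lessapprox n^2\kappa^2\rho^{9/4}$. Otherwise, (8) bounds it by
$$\Lambda^{O(1)}\max(\rho\omega^{-4/3},\rho)\,\mathcal D\le c_0\mathcal D/\Lambda .$$
There are at most $\Lambda$ values of $P$. Summing over them and over the blocks gives
$$\frac s\eta\Big|\sum_t\mathbb E\mathcal R_t\Big|\lesssim c_0\sum_t\mathbb E|m_t|^2+\sigma^2aT+nG^2+\Lambda^{O(1)}TG^2\rho^{9/4}.$$

Choose $c_0$ small and absorb the first term into (7). It remains to handle $nG^2/T\le G^2a^{0.7}$. If $\kappa^2\le a^{0.3}$, this is at most $s^2a$. Otherwise it is at most $G^2\kappa^{9/2}\le G^2\rho^{9/4}$. Hence
$$\frac1T\sum_t\mathbb E|m_t|^2\lesssim\mathcal E^2. \tag{9}$$

**Step 3: stationarity.** In Definition 2.2, let $y=x_j$ with the weights $w_{t,j}$ that define $\bar x_t$. The vector $\sum_jw_{t,j}\nabla F(x_j)$ differs from
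$$\frac{m_t-\beta^{t-t_0}m_{t_0}}{1-\beta^{t-t_0}}$$
by a martingale sum of $L^2$ norm $O(\sigma\sqrt a)$. For $t>T/2$, we have $\beta^{t-t_0}\le e^{-n^{0.7}}$. By (9), the gradient term at time $\tau$ has expectation $O(\mathcal E)$.

For the variance term,
$$\sum_jw_{t,j}|x_j-\bar x_t|^2\le\sum_jw_{t,j}(t-j)\sum_{i=j}^{t-1}|\delta_i|^2 .$$
After summation over $t>T/2$, each $|\delta_i|^2$ has coefficient $O(\sum_l al^2\beta^l)=O(n^2)$. On $\mathcal G$, $|\delta_i|\lesssim\eta|m_i|/s$. Another application of (9) completes the proof. ∎

### A.4 Proof of Theorem 6.3

The first coordinate repeatedly crosses a valley, gains energy from resonance, and uses that energy to climb a step. The second coordinate acts as a clock that resets the terrain. The third has a constant nonzero slope, which rules out stationarity. The climbing compensates for the descent in the other two coordinates.

**Parameters.** Put $\ell=\log T$ and define $\kappa$ by $n=K^{18}\kappa^{-13/2}$. By the choice of $C$ and $c$, $K$ exceeds any required fixed power of $\Lambda$, and $1/\kappa$ exceeds any required fixed power of $K$. The notation $o(\cdot)$ refers to this regime. Set
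$$P=K^{12}\kappa^{-4},\qquad\Theta=K^8\kappa^{-5/2},\qquad\mu=K^{-3}\kappa^{5/2},\qquad J=\lceil K^2\kappa^{-3/2}\rceil,\qquad N=J\Theta/\kappa,$$
$$w=\sqrt{\kappa P}=K^6\kappa^{-3/2},\qquad\theta=\kappa^{-7/3},\qquad R=K^4\kappa^{-5/2},$$
$$B=Kn,\qquad H=P\Theta/20=K^2n/20,\qquad\bar q=\sqrt B,\qquad\gamma=a\bar q,\qquad L=n\sqrt H .$$
Thus $w\ll\theta\ll R\ll\Theta\ll P$ and $N\asymp K^{10}\kappa^{-5}$.

**Oracle and units.** Each coordinate of $h$ equals $\pm5\kappa s$, with probabilities chosen to give the correct mean. Our function will satisfy $|\partial_iF|\le5\kappa s$. The assumption on $\rho$ ensures $|h|\le G$.

By Gaussian symmetry, the variables $g_{t,i}^2/s^2$ are i.i.d. copies of $(5\kappa+\xi)^2$, whatever the trajectory. Bernstein's inequality gives $\|D^{-1}D_t-I\|\lessapprox a^{0.85}$ for $t\ge t_0$, where $D\asymp1/s$ is a deterministic scalar.

Measure lengths in units of $\eta asD$ and gradients in units of $s$. The unit of function value is then $\asymp\eta as$. After burn-in, the calculation in Lemma 4.2 gives
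$$X_{t+1}=X_t+q_t,\qquad q_t=\beta q_{t-1}-\nabla F(X_t)+\zeta_t+e_t,\qquad|e_t|\le a^{2/3}. \tag{10}$$
The $\zeta_t$ are sub-Gaussian martingale differences, with variance $1+O(\kappa^2)$ in each coordinate.

Outside an event of probability $O(T^{-50})$, the following bounds hold for every noise sum used below. A sum over $j$ consecutive steps, with predictable coefficients bounded by one, is $O(\sqrt{\ell j})$. A $\beta$-discounted sum is $O(\sqrt{\ell\min(j,n)})$. Pathwise statements refer to this event. Until Step 4, $x$ and $q$ denote the first coordinates of position and velocity.

**Step 1: the terrain.** One period consists of these pieces, from left to right.

| Piece | Slope | Extent |
|---|---|---|
| Runway | $-\gamma$ | length $30L$ |
| Fall | $-\kappa$ | depth $P^2/2$ |
| Floor | $-(aP+\mu)+Z'+A'$ | length $2NP$ |
| Rise | $\kappa$ | height $P^2/2-B$ |
| Basin | $-\gamma$, then $\gamma$ | length $L$ each |
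| Step | $\kappa$ | height $H$ |

The zigzag $Z$ has $J$ teeth. On each tooth it rises from $0$ to $P\Theta$ with slope $\kappa$, then returns to $0$ with slope $-\kappa$.

On the rising halves of the first $J'$ teeth, the ripple is
$$A(x)=\frac{\kappa P}\pi\sin\frac{2\pi x}P,$$
between its first and last zeros there. Elsewhere $A=0$. Round all corners on a unit length scale. Repeating the period raises the terrain by $H-O(B+\gamma L)=(1-o(1))H$.

**Step 2: the floor supplies energy.** Write $u=q-P$.

**Lemma A.1.** Condition on a history that enters the floor with $0\le u=O(B/P)$. The particle crosses it in $(2+o(1))N$ steps and leaves with $-R\le u\le2\Theta$. If $J'=0$, it leaves with $u\le O(B/P)$. If $J'$ is uniform on $\{0,\dots,J-1\}$ and independent of the history, it leaves with $u\ge(\frac12-o(1))\Theta$ with probability bounded below by a positive absolute constant.

*Proof.* Put $Y=u+Z(x)/P$. While $|u|\le3\Theta$, equation (10) gives
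$$Y_t-Y_{t-1}=(1+o(1))\mu-A'(x_t)+\zeta_t,$$
with an additional $O(\kappa)$ at corners. We used $a\Theta+\kappa\Theta/P+a^{2/3}=o(\mu)$.

Within a ripple, $x_t\equiv x_{t-1}+u_{t-1}\pmod P$. If $|u|\ge\theta/2$, Taylor expansion gives
$$\frac{A(x_t)}{u_t}-\frac{A(x_{t-1})}{u_{t-1}}=A'(x_t)-\frac{A(x_t)}{u_{t-1}^2}\zeta_t+O\Big(\frac{\kappa\Theta}P+\frac{w^2\kappa}{\theta^2}+\frac{w^2\ell}{\theta^3}\Big).$$
The remainder is $o(\mu)$, and the coefficient of $\zeta_t$ is $o(1)$. Boundary terms contribute $O(w^2/\theta)=o(\mu\Theta/\kappa)$ per tooth. Consider any interval of $j$ steps during which the particle is either off the ripples or has $|u|\ge\theta/2$. On that interval,
$$\text{change in }Y=(1+o(1))\mu j+O(\sqrt{\ell j}+w^2/\theta). \tag{11}$$
Over at most one tooth, this is $o(\theta)$.

Equation (11) applies whenever $Y\le-\theta/2$ or $Y\ge\Theta+\theta/2$. Since $\ell/\mu=o(R)$ and $\mu N\asymp B/P=o(\Theta)$, it keeps $Y$ in $[-o(R),(1+o(1))\Theta]$. This justifies the restriction $|u|\le3\Theta$ and proves all assertions except the last.

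For the last assertion, first put ripples on all $J$ teeth. Call a tooth *low*, *middle* or *high* according as $Y$ at its entrance lies below $R$, in $[R,\Theta/2)$, or in $[\Theta/2,\infty)$. We show that $\mathbb E\#\text{high}\gtrsim J$.

Use Lemmas 4.2(b) and 4.3 for the $\lceil3N\rceil\le n$ steps after entry, with test functions that vanish off the floor. Applying (1) to $u$ or $Y$ clipped to $[-r,r]$ gives
$$\langle\mathbf1_{|u|<r}\rangle+\langle\mathbf1_{|Y|<r}\rangle\lessapprox r\sqrt N. \tag{12}$$
By (11), each low tooth except the first is preceded by $\gtrsim\Theta/\kappa$ steps with $|Y|<2R$. Hence
$$\mathbb E\#\text{low}\lessapprox1+\kappa R\sqrt N/\Theta\asymp J/K,\qquad\text{so}\quad\mathbb E\#\text{low}=o(J). \tag{13}$$

*Counting crossings.* Choose smooth nonnegative functions $\chi_1,\chi_2$ of the height $Z/P$, supported on the rising halves. Let $\chi_1=1$ on $[R/2,0.6\Theta]$, with support in $[R/4,0.7\Theta]$. Let $\chi_2$ have support in $[0.7\Theta,0.9\Theta]$ and the same integral. Both may be taken $O(1)$, with derivatives $O(1/R)$ in height.

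Let $\psi(u)$ be a fixed smooth probability density rescaled to $[\theta,2\theta]$. By (11), on a rising half $u$ decreases at rate $\kappa$, up to negligible errors, until it falls below $\theta/2$. It cannot then return to $\theta$ on that half. Thus each crossing of $\operatorname{supp}\psi$ contributes $\asymp1/\kappa$ to $\sum_t\psi(u_t)$, at a height within $O(\theta)$ of the entrance value of $Y$. Consequently,
$$\langle\chi_1\psi\rangle\gtrsim\mathbb E\#\text{middle}/\kappa,\qquad\langle\chi_2\psi\rangle\lesssim\mathbb E\#\text{high}/\kappa. \tag{14}$$

*Comparing crossings with trapped motion.* The function $E(x)=(\kappa-\mu)x+A(x)$ has a local minimum $x_*$ in each ripple period, with curvature $\asymp\kappa/P$. Near $(x_*,0)$, let $b(x,u)$ be $w^{-1}$ times a fixed smooth nonnegative cutoff of
$$\frac{u^2/2+E(x)-E(x_*)}{w^2}.$$
Choose its support inside the well, extend it $P$-periodically, and normalize so that $P^{-1}\int_0^P\!\int b\,du\,dx=1$. It is supported in $|u|\lesssim w$. Each $x$-derivative costs a factor $O(1/P)$, and each $u$-derivative a factor $O(1/w)$. Moreover,
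$$u\,\partial_xb-E'\,\partial_ub=0. \tag{15}$$

The function $\alpha(x)=\int b\,du-1$ is bounded and periodic, with mean zero and derivative $O(1/P)$. We can write
$$b-\psi=\partial_uW+\alpha\psi,$$
where $W=O(1)$ is supported in $|u|\le2\theta$. By (1) and (12),
$$|\langle\chi_i\partial_uW\rangle|\lessapprox(\theta\sqrt N)^{1/2}\asymp K^{5/2}\kappa^{-29/12}.$$
This is negligible compared with $J/\kappa\asymp K^2\kappa^{-5/2}$.

For the other term, split each crossing into full revolutions of $x$ modulo $P$. A revolution takes $\asymp P/\theta=o(\theta/\kappa)$ steps. During it, $u$ changes by $o(\theta)$ and $\chi_i$ by $o(1)$. As $\theta=o(P)$, a Riemann sum shows that $\alpha$ has average $o(1)$ over the revolution. Thus $\sum_t\chi_i\alpha\psi=o(1/\kappa)$ per tooth, including the incomplete revolution. We conclude that
$$\langle\chi_ib\rangle=\langle\chi_i\psi\rangle+o(J/\kappa),\qquad i=1,2. \tag{16}$$

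*Transport along the rising half.* Define $\Phi'=(\chi_1-\chi_2)/P$, with $\Phi=0$ on the falling halves. Then $\Phi$ is supported inside the ripples and $|\Phi|\lesssim\Theta/\kappa$.

In one step there, $x$ changes by $u$ modulo $P$, and $u$ changes by $-E'(x+u)-au+\zeta+e$. Taylor expansion and (15) show that the conditional mean increment of $b$ is
$$\tfrac12\partial_u^2b+O(\kappa^4/w)\mathbf1_{|u|\lesssim w}.$$
Indeed, after multiplication by $w$, the remainders are bounded up to logarithms by $\kappa/P$, $a$, $a^{2/3}/w$, $\kappa^2/w^2$ and $w^{-3}$.

The increment of $\Phi$ is $\chi_1-\chi_2+O(w/P+\kappa/R)$ when $|u|\lesssim w$. Hence the conditional mean increment of $\Phi b$ is
$$(\chi_1-\chi_2)b+\tfrac12\Phi\,\partial_u^2b+O(K^8\kappa^{1/2}/w)\mathbf1_{|u|\lesssim w}.$$
Sum over time, apply (1) to $\Phi\,\partial_ub$, and use (12). This yields
$$|\langle(\chi_1-\chi_2)b\rangle|\lessapprox\frac\Theta{\kappa w}+\frac\Theta{\kappa w^2}(w\sqrt N)^{1/2}+K^8\kappa^{1/2}\sqrt N\lesssim K^{3/2}\kappa^{-5/2}.$$
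The left side is therefore $o(J/\kappa)$.

Together with (14) and (16), this gives $\mathbb E\#\text{middle}\lesssim\mathbb E\#\text{high}+o(J)$. By (13), $\mathbb E\#\text{high}\gtrsim J$.

Removing the ripples after tooth $J'$ does not change the trajectory before tooth $J'+1$. For uniform $J'$, that tooth is high with probability $\gtrsim1$. Afterwards, (11) changes $Y$ by only $o(\Theta)$. ∎

**Step 3: one passage.** On runways and basins, (10) gives $q_{t+j}=\beta^jq_t+O(\bar q)$. On a constant slope $\mp\gamma$, it gives more precisely
$$q_{t+j}=\beta^jq_t\pm(1-\beta^j)\bar q+O(\sqrt{\ell\min(j,n)}). \tag{17}$$
The error is $o(\bar q)$. A speed $O(\sqrt H)$ therefore falls to $O(\bar q)$ in $O(n\log K)$ steps. During this slowdown, the particle loses speed $a$ per unit distance, up to a total error $o(\sqrt H)$.

A particle starting near the middle of a runway with speed $O(\bar q)$ reaches the fall with speed $(1+o(1))\bar q$. On the fall, rise and step, kinetic plus potential energy changes per iteration by $-aq^2+q\zeta+qe+O(\ell)$, with $O(\kappa P)$ at corners. The total error is
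$$O\big(aP^3/\kappa+P\sqrt{\ell P/\kappa}+a^{2/3}P^2/\kappa+\ell P/\kappa\big)=O(n\sqrt\ell)=o(B).$$
Thus Lemma A.1 applies, with initial $u=(\frac12+o(1))B/P$. Since $PR=o(B)$, the particle enters the basin with kinetic energy between $(1-o(1))B$ and $41H$. Without ripples this energy is $O(B)$, too small to climb the step.

On the last event of Lemma A.1, called a *success*, the energy is at least $(10-o(1))H$. The particle then reaches the step with speed at least $(\sqrt{20}-2-o(1))\sqrt H>\sqrt{2H}$ and clears it.

A particle that returns from the step has speed at most $(\sqrt2+o(1))\sqrt H$. It therefore slows to $O(\bar q)$ at least $L/2$ from the basin's left end. By (17), a slow particle in the basin reaches its bottom in $O(L/\bar q)$ steps. It then stays within $O(n\bar q)$ of the bottom, with speed $O(\bar q)$.

The particle cannot balance near the top of the step for long. Put $q_*=\sqrt n/K^{1/4}$, so that $q_*\gg\ell/\gamma$. By (1), its expected time with $|q|\le2q_*$ in any window of $n$ steps is $\lessapprox q_*\sqrt n$, hence $o(n)$. Outside a negligible event, a speed below $q_*$ therefore grows to $2q_*$ within $O(n\ell)$ steps. The noise bounds allow this only in the downhill direction. The particle then continues along the next runway or returns to the basin.

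If it reaches the next runway, it slows to $(1+o(1))\bar q$ before the next fall. Suppose that at most one of two consecutive floors has ripples. Then, in $O(L/\bar q)$ steps, the particle settles in its own basin or the next one. A success puts it in the next one.

**Step 4: repetition.** Let $V_0$ be the terrain without ripples. Obtain $V_j$ by translating the unrippled $V_{j-1}$, horizontally and vertically, so that its runway midpoints coincide with the previous basin bottoms. Add ripples to every second floor. For each $j$, choose the parity and $J'$ independently and uniformly.

Define $V(x,y)$ to equal $V_0,V_1,\dots$ on successive intervals of $y$. Join consecutive terrains by smooth convex interpolation over length $n\bar q$. Put
$$F_0(x,y,z)=V(x,y)-C_3\gamma y-\gamma z .$$
Start at a basin bottom with $y=z=0$, and normalize $F_0$ to be zero there.

Globally, $|\partial_yV|\lesssim P^2/(n\bar q)=o(\kappa)$. Hence all partial derivatives of $F_0$ are bounded by $5\kappa$. Within $O(n\bar q)$ of a basin bottom, $|\partial_yV|=O(\gamma)$. For a large constant $C_3$, the $y$-velocity therefore stays between $\bar q$ and $O(\bar q)$. A transition lasts at most $n+1$ steps. During it the $x$-slope is at most $\gamma$ in magnitude, so $x$ moves only $O(n\bar q)$, with a constant independent of $C_3$. This verifies the assumed proximity to the bottom.

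Give each terrain $V_j$, $j\ge1$, a $y$-interval of length $C_4L$. For large $C_4$, Step 3 finishes before the next transition.

Let $V_0$ extend to $y=C_5\bar qt_0$, which covers burn-in when $C_5$ is large. To verify this, note that Lemma 4.2(a) bounds the movement in the first $O(\ell)$ steps by $O(n\ell^{3/2})$. Subsequently $\sqrt{\hat v_{t,i}}\gtrsim s$ by Bernstein's inequality. The further displacement up to time $n$ is at most
$$O\Big(\sum_{t\le n}\frac nt(\gamma t+\sqrt{\ell t})\Big)=O(n\bar q).$$
From then on the speed is $O(\bar q)$. After $O(n)$ steps on one side of the basin, the momentum points toward its bottom. Thus $x$ stays within $O(n\bar q)$ of the bottom throughout this initial phase. The phase lowers $F_0$ by $O(\gamma\bar qt_0)=O(Kt_0)$.

Each later phase changes $F_0$ by at least
$$H\mathbf1_{\rm success}-O(B+\gamma L)=H\big(\mathbf1_{\rm success}-o(1)\big).$$
Its random parameters are independent of the history until the particle first enters a floor in that phase. By Lemma A.1, its conditional success probability is bounded below by a positive constant. Martingale concentration shows that the first $j$ phases contain at least $\Omega(j)-O(\ell)$ successes, simultaneously for all phases up to time $T$.

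Within a phase, $F_0$ falls by at most $O(P^2)$. Since $P^2+\ell H=o(t_0)$, every iterate satisfies $F_0\ge-O(Kt_0)$. On the convex hull of the iterates, $F_0$ differs from an affine function by $O(K^2t_0)$, because the terrains repeat by a fixed translation after the initial phase. Therefore
$$F_0\ge-O(K^2t_0)\quad\text{on the whole convex hull}. \tag{18}$$
The total failure probability is at most $T^{-10}$. By averaging, some fixed choice of the terrain parameters has this property.

**Step 5: nonstationarity.** Return to the original units. The magnitude of the bound in (18) is
$$O(\eta asK^2t_0)=O(\Delta K^2a^{0.01})=o(\Delta).$$
Set $F=\varsigma\circ F_0$, where $\varsigma$ is smooth, nondecreasing and $1$-Lipschitz, equals the identity on $[-\Delta/4,\infty)$, and is bounded below by $-\Delta/2$. This leaves the trajectory unchanged on the event above. Also $\mathbb EF(x_{t_0+1})\le\Delta/2$, by the burn-in estimate and, on the exceptional event, Lemma 4.2(a). Thus $F$ satisfies all the hypotheses.

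Everywhere, $\partial_zF\le0$. Within distance $\Delta/(8G)$ of the convex hull,
$$\partial_zF=-\gamma s=-s\sqrt{Ka}.$$
Take any distribution whose mean lies in the hull. If at least half its mass lies within $\Delta/(8G)$ of its mean, its expected gradient has norm at least $s\sqrt{Ka}/2$. Otherwise its variance is at least $\Delta^2/(128G^2)$. Since $\sigma=\sqrt3\,s$, Definition 2.2 gives the stated bound. ∎
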